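# Safety Control with Unobservable Clocks: An Exact Discretisation over an Unbounded Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of probabilistic real-time systems in which clocks, locations and events may be hidden from the controller, and a fully informed environment decides when events occur. The controller may be any randomised Borel strategy: it reads exact time stamps, sets timers to real values and has unlimited memory. We give a discrete semantics for such games, which records the order of the fractional parts of event times and the relative magnitudes of the gaps between them. For every game with diagonal-free constraints, it preserves exactly the minimum probability of ever reaching a set of locations. If a display of all clocks always follows within a bounded number of steps with probability bounded away from zero, it preserves the value of every Borel property of the sequence of locations. The semantics is finite when boundedly many fractional times are disclosed between two such displays. For these games, and for a class in which no complete display need ever occur, we can decide whether the probability of ever failing can be made arbitrarily small. Finally, we prove two limits. With one unobservable clock, no algorithm gives convergent lower bounds on maximum reachability probabilities. Without measurability of strategies, the value of a fixed game is independent of ZFC.

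## 1 Introduction

A controller for a real-time system rarely sees everything that matters to it. A message waits in a buffer for an unknown time, a device begins to wake up without announcing it, or a remote timer is restarted by an event that leaves no trace. When the system also fails or randomises with known probabilities, we would like to know the smallest risk that a controller can guarantee for as long as the system runs.

Norman, Parker and Zou [20] introduced *partially observable probabilistic timed automata* (POPTAs) for questions of this kind. Their central theorem is a discretisation: for closed, diagonal-free models that reset only non-zero clocks, integer-valued clocks give the same optimal values as dense time. Locations may be hidden in a POPTA, but clocks may not. They point out that hidden clocks turn the model into a game against an environment that controls time. They leave the theory of these games open, and expect that the class of strategies will have to be restricted.

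In this paper, we develop such a theory for unbounded horizons, requiring only that strategies be Borel measurable. Clock constraints are diagonal-free but may be strict, and the environment sees the whole history. Digital clocks and regions are inadequate here: a controller can profit from using a short interval that it has seen as a yardstick for one that it has not (Example 1). We therefore introduce the *scale semantics*, which adds to the order of fractional times an order on the magnitudes of the gaps between them. Our results are as follows.

- For every game, the scale semantics has the same minimum reachability probability as dense time (Theorem 1). This probability is therefore the limit of a computable non-decreasing sequence of rationals.
- If complete displays of the clocks recur with uniformly positive probability, the same holds for the value of every Borel property of the location sequence (Theorem 2). Locations may stay hidden throughout.
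- The scale semantics is finite if boundedly many fractional times are disclosed between complete displays. If these displays are a bounded number of steps apart and also reveal the location, optimal reachability probabilities are computable algebraic numbers (Corollary 2).
- It is decidable whether the risk of ever failing can be made arbitrarily small, in two classes of games (Theorem 3). One is the class with bounded disclosure. In the other, the running clocks regularly all date from recent visible events, but the controller need not know when this happens.
- Theorem 1 fails for maximum reachability, which cannot even be approximated from below (Theorem 4). Its measurability assumption cannot be dropped either (Theorem 5).

The discretisation rests on two simulations. The controller imposes a discrete structure on dense time by measuring it against a secret random ruler, with a total error probability of $\varepsilon$ over the whole infinite run. Conversely, the environment draws its delays from random, widely separated scales, so that exact time stamps tell the controller almost nothing beyond that structure.

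**Related work.** Digital clocks for probabilistic timed automata are due to [17], and were applied to fully observable games in [16]. For non-probabilistic timed control under partial observation, synthesis is undecidable unless the controller's resources are fixed [5], and the algorithms of [6, 11] restrict its observations or structure. Recent work establishes undecidability for one-clock specifications [18] and recovers decidability for opacity control by restricting strategies [1]. Finite partially observable stochastic games are studied in [8, 21]. Their quantitative analysis is undecidable already with one player [19], so an exact discretisation, here as in [20], does not by itself compute values.

Apart from ties, our patterns are those in Blass's partition theorem for perfect sets [4]. Lemma 4, on random sequences with indistinguishable subsequences, is known from [13] and [12]; we include a short proof. Theorem 5 adapts classical characterisations of the continuum hypothesis (see [15]), of the kind used for a learning problem in [3], and a rectangle argument of Erdős and Hajnal.

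## 2 Partially Observable Stochastic Games

**Definition 1 (POSG).** A *partially observable stochastic game* is a turn-based game between a *controller* and an *environment*, starting in a given state. The owner of the current state picks a move. This determines a probability distribution over pairs of a successor state and an *output*, which is a finite, possibly empty, word. Each state is labelled with an element of a finite set $L$ of *locations*.

A *history* lists the states, moves and outputs so far. Its *view* is the concatenation of the outputs and the controller's own moves. The view must determine whether the controller is to move and which moves it has. Steps of the environment with empty output are *silent*.

A strategy $\sigma$ of the controller is a Borel map from views to probability measures on moves. A strategy $\tau$ of the environment is a Borel map from histories to such measures. Both players have perfect recall, so we may also describe strategies using private random variables [2]. For a Borel set $W\subseteq L^\omega$ and a target $T\subseteq L$, we define
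$$
\mathit{val}(W)=\sup_\sigma\inf_\tau \mathit{Pr}^{\sigma,\tau}(W),
$$
$$
\mathit{Pr}^{\max}(\mathtt F\,T)=\sup_\sigma\inf_\tau \mathit{Pr}^{\sigma,\tau}(\mathtt F\,T),
\qquad
\mathit{Pr}^{\min}(\mathtt F\,T)=\inf_\sigma\sup_\tau \mathit{Pr}^{\sigma,\tau}(\mathtt F\,T).
$$
Here $\mathtt F\,T$ is the event of reaching $T$. We write $\mathtt F^{\le n}T$ for reaching it within $n$ *steps*. Two distributions are *$\varepsilon$-close* if their total variation distance is at most $\varepsilon$.

**Lemma 1.** *Consider an effectively given, finitely branching POSG with rational probabilities. For $\mathit{opt}\in\{\min,\max\}$, the numbers $\mathit{Pr}^{\mathit{opt}}(\mathtt F^{\le n}T)$ are computable rationals that increase to $\mathit{Pr}^{\mathit{opt}}(\mathtt F\,T)$. The infimum defining $\mathit{Pr}^{\min}(\mathtt F\,T)$ is attained.*

*Proof.* Finite games with perfect recall are solved by linear programming [14]. Both strategy spaces are compact, and $f_n(\sigma,\tau)=\mathit{Pr}^{\sigma,\tau}(\mathtt F^{\le n}T)$ is continuous and non-decreasing in $n$. For a non-decreasing sequence of continuous functions on a compact space, the limit attains its minimum, which is the limit of the minima. Apply this to $\sigma\mapsto\max_\tau f_n(\sigma,\tau)$ for $\min$, and to $\tau\mapsto f_n(\sigma,\tau)$ for $\max$. ∎

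## 3 Probabilistic Timed Games with Unobservable Clocks

**Time and clocks.** A *constraint* over a finite set $\mathcal X$ of clocks is a Boolean combination of inequalities $x\le c$ and $x<c$, with $x\in\mathcal X$ and $c\in\mathbb N$. A model comes with an integer $k$ larger than all its constants. A clock that reaches $k$ takes the value $\infty$; other clocks are *finite*. We write $\langle r\rangle$ for the fractional part of $r$.

**Definition 2 (Syntax).** A *partially observable probabilistic timed game* (POPTG) $\mathsf G$ consists of:

- a finite set of locations $L=L_C\uplus L_E$, with an initial location in $L_E$;
- a finite set of clocks $\mathcal X$ and a bound $k$;
- for each $l\in L_E$, a finite set of actions, each with an enabling constraint;
- for each $l\in L_C$, an *observation* $\mathit{obs}(l)$, which determines a set of *displayed* clocks and a non-empty finite set of actions, some of which are *setting actions* that name a clock;
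- for each location $l$ and action $a$ of $l$, a rational distribution $\mathit{prob}(l,a)$ on $2^{\mathcal X}\times L$.

**Definition 3 (Dense-time semantics).** The POSG $[\![\mathsf G]\!]_{\mathbb R}$ has states $(l,v,t)$, where $v$ is a clock valuation and $t$ is the time. Initially, $t$ and all clocks are zero.

- In $L_E$, the environment picks a delay $d\in[0,k)$ and an action enabled at $v+d$, and time advances by $d$. If it has no such move, the state repeats silently for ever.
- In $L_C$, the controller picks an action and no time passes. For a setting action, it also picks a value in $[0,k)$, which is assigned to the named clock.

In both cases, $\mathit{prob}$ then selects the clocks to reset and the next location. On entering $l\in L_C$, the output is $\mathit{obs}(l)$, the exact time, and the values of the displayed clocks. We call this a *turn* of the controller. All other outputs are empty.

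Invariants can be folded into enabling constraints. The controller can schedule an action after a delay $d\le c$ by setting a clock $z$ to $c-d$, if the environment's actions require $z\le c$ and the scheduled action requires $z=c$. The environment may act, visibly or silently, in the meantime. We impose no time-divergence condition.

**Phases.** A *synchronisation* is a turn at which all clocks are displayed. It need not reveal the location, and a clock that is not in use can be reset on entry so that its display reveals nothing. Synchronisations divide a play into *episodes*, the last of which may be infinite.

In an episode starting at time $t_0$, the *phase* of the time $t$ is $\langle t-t_0\rangle$. The phase of a finite clock $x$ is $\langle t-v(x)-t_0\rangle$, which is constant while time passes. A phase is *public* if it is $0$ or if, in the current episode, it has been the phase of a turn, of a displayed clock, or of a clock just set by the controller. This includes the display that opens the episode.

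In examples, the controller *names* a phase by setting a clock to a value in $[0,1)$; other values lose. A game can check any condition on the order of such clocks within one time unit, using forced silent steps that record the order in which they reach $1$.

**Example 1.** The environment silently resets two clocks at times $0<p<p'<1$. At time $1$, a fair coin selects one of them for display. If it sees $p$, the controller must name a phase in $(p',1)$. If it sees $p'$, it must name one in $(0,p)$.

Suppose the controller uses only the region of the displayed value, at any fixed granularity. It then has finitely many answer distributions. By taking $p$ near $0$ and $p'$ near $1$, the environment makes it fail with probability arbitrarily close to $1$.

A better controller answers $1-p/2$ in the first case and $(1-p')/2$ in the second. The first answer is correct if $p\le 1-p'$, and the second is correct otherwise. It therefore fails with probability at most $1/2$.

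**Classes of games.** Our first theorem applies to all POPTGs. Later results use the following conditions.

**Definition 4.** A POPTG is:

- *synchronising* if there are $n$ and $\gamma>0$ such that, after any history and under any strategies, a synchronisation occurs within $n$ steps with probability at least $\gamma$;
- *$K$-bounded* if there are never more than $K$ public phases;
- *$K$-local* if any $K$ consecutive states of a path include a turn at which every finite clock was last changed either by a reset at the instant of one of the latest $K$ turns, or by a setting in one of them.

For example, take a request–response protocol whose hidden timers run only while a request is pending. If each exchange has boundedly many turns and ends in a synchronisation, it is $K$-bounded for some $K$, however many silent retransmissions occur. So is a system whose controller acts only at integer times and neither sees nor sets a clock. In a $K$-local game, the controller may never know whether a silently started clock is running.

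**Patterns.** A *pattern* is a finite ordered set of *points*, with least point $0$ and greatest point $1$, in which each *gap* between neighbouring points has a *rank*. Only the order of the ranks is recorded, and ties are allowed. Intuitively, a gap of higher rank is incomparably longer.

Let $\rho(p,q)$ be the highest rank of a gap between $p$ and $q$, with $\rho(p,p)=-\infty$. Then $\rho(p,q)\le\max\{\rho(p,p'),\rho(p',q)\}$, and every subset containing $0$ and $1$ inherits a pattern.

For a point $q$ and a rank $s$, the *insertion* $(q,+,s)$ takes the first gap $(p,p')$ to the right of $q$ whose rank $r$ is at least $s$. It splits this gap by a new point $y$, giving $(p,y)$ rank $s$ and $(y,p')$ rank $r$. The insertion is legal if there is such a gap, and $(q,-,s)$ is symmetric. For every old point $p$,
$$
\begin{gathered}
\rho(y,p)=\max\{s,\rho(q,p)\},\\
y\text{ lies on }\begin{cases}\text{the same side of $p$ as $q$}&\text{if }\rho(q,p)\ge s,\\ \text{the side $\pm$ of $p$}&\text{otherwise.}\end{cases}
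\end{gathered}\tag{1}
$$
A *fresh* rank is a new rank, different from all those present and placed anywhere in their order.

**Definition 5 (Scale semantics).** A state of the POSG $[\![\mathsf G]\!]_{\mathbb S}$ consists of a location, a pattern, a list of *public* points including $0$ and $1$, and a point $\mathit{now}$. For each clock $x$, it also holds either $\infty$ or a pair $(m_x,p_x)$ of an integer in $[0,k)$ and a point, standing for the value $m_x+\langle\mathit{now}-p_x\rangle$. A rank is *public* if it is $\rho(p,q)$ for two distinct public points. Initially the pattern is $\{0,1\}$, $\mathit{now}=0$ and all clocks are $(0,0)$. A step proceeds as follows.

1. The environment represents a delay as $j+\langle y-\mathit{now}\rangle$, where $0\le j<k$ is an integer. The point $y$ is an existing point other than $1$, or is inserted with a *fresh* rank. It becomes $\mathit{now}$. The controller represents a setting as a pair $(j,y)$. Here $y$ is a public point other than $1$, or is inserted by $(q,\pm,s)$ with $q$ and $s$ both *public*. It becomes public.
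2. Enabling constraints and probabilistic transitions are applied as in Definition 3. A reset clock becomes $(0,\mathit{now})$.
3. One tick is output for each integer time of the episode reached during the delay. On entering $l\in L_C$, the point $\mathit{now}$ and the points of the displayed clocks become public, in a fixed order. The output then continues with $\mathit{obs}(l)$, the pattern on the list of public points, $\mathit{now}$, and the data of the displayed clocks.
4. Points that are not public, not $\mathit{now}$ and not used by a clock are deleted. At a synchronisation, only $\mathit{now}$ and the points of the clocks are kept. They are rotated so that $\mathit{now}=0$, the point $1$ is added, all are listed as public in increasing order, and all gaps receive the same rank.

This is well defined because integer parts, ticks and constraints depend only on the integers involved and on the order of the points. The game $[\![\mathsf G]\!]_{\mathbb S}$ is finitely branching.

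**Theorem 1.** *For every POPTG $\mathsf G$ and every $T\subseteq L$,*
$$
\mathit{Pr}^{\min}_{[\![\mathsf G]\!]_{\mathbb R}}(\mathtt F\,T)=\mathit{Pr}^{\min}_{[\![\mathsf G]\!]_{\mathbb S}}(\mathtt F\,T).
$$

**Theorem 2.** *If $\mathsf G$ is synchronising, then every Borel set $W\subseteq L^\omega$ has the same value in $[\![\mathsf G]\!]_{\mathbb R}$ and $[\![\mathsf G]\!]_{\mathbb S}$. In particular, maximum reachability probabilities agree.*

Both theorems are proved in Appendix A. The proof also converts any controller for $[\![\mathsf G]\!]_{\mathbb S}$ into a dense-time controller, with an arbitrarily small loss.

**Example 2.** In Example 1, let the environment insert $p$ by $(0,+,s)$ and $p'$ by $(1,-,s')$, with $s'<s$. If $p$ is displayed, every public rank is at least $s$. By (1), the controller cannot insert a point between $p'$ and $1$. Theorem 1 thus shows that the failure probability $1/2$ is optimal among all Borel controllers.

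## 4 Verification and Strategy Synthesis

In this section, optimal probabilities refer to dense time.

**Convergent bounds.** Lemma 1 and the two theorems immediately give the following.

**Corollary 1.** *For every POPTG, one can compute a non-decreasing sequence of rationals converging to $\mathit{Pr}^{\min}(\mathtt F\,T)$. For synchronising games, the same holds for $\mathit{Pr}^{\max}(\mathtt F\,T)$.*

Thus any unachievable level of risk strictly below the optimum is refuted by a finite linear program.

**Finite games.** Bounded disclosure gives a finite model, as digital clocks do for POPTAs.

**Corollary 2.** *If $\mathsf G$ is $K$-bounded, then $[\![\mathsf G]\!]_{\mathbb S}$ has at most $|L|(k+1)^{|\mathcal X|}M^{O(M)}$ reachable states, where $M=K+|\mathcal X|+2$. If the number of steps in an episode is bounded and the observation at each synchronisation determines the location, then $\mathit{Pr}^{\min}(\mathtt F\,T)$ and $\mathit{Pr}^{\max}(\mathtt F\,T)$ are computable algebraic numbers.*

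*Proof.* Every finite path of the scale semantics can be followed in dense time, by choosing a real number in the appropriate gap at each insertion. Hence a reachable pattern has at most $M$ points, which gives the bound.

Under the second hypothesis, both players know the state of $[\![\mathsf G]\!]_{\mathbb S}$ when an episode starts, and each has finitely many deterministic plans for the episode. Taking these plans as simultaneous moves gives a finite concurrent reachability game, with an absorbing state for having reached $T$. Both players have stationary $\varepsilon$-optimal strategies in it [10], and these can be played in $[\![\mathsf G]\!]_{\mathbb S}$. So the values agree. They form the least fixed point of a semialgebraic operator with rational coefficients [9], and can be computed by quantifier elimination. ∎

**Arbitrarily small risk.** We have $\mathit{Pr}^{\min}(\mathtt F\,T)=0$ exactly when, for every $\varepsilon>0$, some controller avoids $T$ for ever with probability at least $1-\varepsilon$.

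**Theorem 3.** *Given $K$ and a POPTG that is $K$-bounded or $K$-local, it is decidable whether $\mathit{Pr}^{\min}(\mathtt F\,T)=0$.*

*Proof for $K$-bounded games.* By Theorem 1 and Lemma 1, the value is zero exactly when some controller for $[\![\mathsf G]\!]_{\mathbb S}$ allows no path to $T$. This is a finite safety game of imperfect information. It is solved by the subset construction [21], reading outputs letter by letter and closing under silent steps. ∎

For $K$-local games the scale semantics may be infinite. Appendix B treats them using a knowledge game in which the controller may reserve intervals free of hidden phases.

## 5 Limits of the Discretisation

**Maximum reachability.** The probabilistic Büchi automata below have rational transition probabilities. It is $\Sigma^0_2$-complete to decide whether such an automaton accepts every infinite word with probability zero [7]. In particular, the complementary problem is not recursively enumerable.

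**Theorem 4.** *From a probabilistic Büchi automaton $\mathcal A$, one can construct a POPTG with three clocks, two of which are displayed at every turn, such that*
$$\mathit{Pr}^{\max}(\mathtt F\,T)=\sup_w\mathit{Pr}(\mathcal A\text{ accepts }w).$$
*Hence no algorithm produces lower bounds converging to $\mathit{Pr}^{\max}(\mathtt F\,T)$ for all POPTGs, and no computable translation to finitely branching reachability POSGs preserves this value.*

*Proof.* The clocks are $g,z,x$, and $k=2$. The state of $\mathcal A$ is part of the location. There is one observation, which displays $g$ and $z$. The environment first resets $x$ at a time in $(0,1)$. The controller has a turn whenever $g$ reaches $1$, at which point $g$ is reset. The clock $x$ is silently reset whenever it reaches $1$, so it has the same value $\xi\in(0,1)$ at every turn.

At turn $i$, the controller supplies a letter to $\mathcal A$ and sets $z$ to some $u_i$. An immediate silent step records whether $u_i>0$. When $x$ next reaches $1$, the game tests $z<1$, which is equivalent to $u_i<\xi$. It enters $T$ if $0<u_i<\xi$ and $\mathcal A$ is in an accepting state. The environment's only choice is $\xi$.

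By playing a word $w$ with $u_i=2^{-i}$, the controller reaches $T$ on every accepting run. Conversely, fix any controller. The outputs carry no information, so its moves are independent of $\xi$ and of the coin tosses of $\mathcal A$. As $\xi$ decreases to $0$, the events of reaching $T$ decrease to an event on which accepting states occur infinitely often. This proves the equality.

Convergent lower bounds would make positivity of the value recursively enumerable. The last assertion follows from Lemma 1. ∎

**Measurability.** In [20], a strategy is an arbitrary function into discrete distributions. With unobservable clocks, that definition makes values depend on the continuum hypothesis (CH).

**Theorem 5.** *Suppose strategies are arbitrary functions into discrete distributions. There is a fixed POPTG, decided within a bounded number of steps, in which $\mathit{Pr}^{\min}(\mathtt F\,T)\le 3/4$ if CH holds and $\mathit{Pr}^{\min}(\mathtt F\,T)=1$ if it fails.*

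*Proof.* The environment silently chooses phases $0<a<a'<b<b'<1$. One of $a,a'$ and one of $b,b'$ are selected uniformly and independently. They are displayed, and the observation says which were selected. The controller names phases $y$ and $y'$. It avoids $T$ exactly when $a<y<a'$ or $b<y'<b'$.

Assume CH. Take a well-order $\prec$ of $(0,1)$ with countable initial segments, and for each $p$ an injection $e_p:\{q:q\prec p\}\to\mathbb N$. On seeing $q\prec p$, the controller names a phase next to $q$, on the side of its hidden partner. It chooses this phase closer to $q$ than each of the finitely many $r\prec p$ with $e_p(r)<e_p(q)$. It succeeds if $p$ is the $\prec$-greatest of the four phases and $q$ has the larger $e_p$-value in the other pair. This has probability $1/4$.

Assume that CH fails, and fix a controller and $\varepsilon>0$. For displayed phases $a,b$, choose an integer $n=n(a,b)$ such that, under each of the four observations, the event
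$$0<|y-a|\le 1/n\quad\text{or}\quad 0<|y'-b|\le1/n$$
has probability at most $\varepsilon$. Take $A\subseteq(0,\frac12)$ of size $\aleph_1$ and $B\subseteq(\frac12,1)$ of size $\aleph_2$.

For each $b\in B$, the function $n(\cdot,b)$ takes some value $n$ uncountably often on $A$, and hence at two points $a<a'$ less than $1/n$ apart. There are only $\aleph_1$ triples $(n,a,a')$, so uncountably many $b$ share a triple. Two of these, $b<b'$, are less than $1/n$ apart. Against $a,a',b,b'$, the controller succeeds with probability at most $\varepsilon$. ∎

## 6 Conclusions

For safety against a fully informed environment, unobservable clocks can be discretised exactly over an unbounded horizon, with no restriction on controllers beyond measurability. The additional information needed is the order of magnitude of the gaps between phases. Under recurrent synchronisation, the same semantics serves for all Borel properties of the location sequence.

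We do not know whether Theorem 2 extends to all $K$-bounded games. Unbounded expected rewards are not covered, since the small error probability of our simulations may carry an infinite cost. A symbolic implementation of patterns is also left for future work.

## A Proofs of Theorems 1 and 2

We use $\sigma,\tau$ for dense-time strategies and $\sigma',\tau'$ for strategies in the scale semantics. A *public interval* is an interval between consecutive public points. Points that are not public are *hidden*.

### A.1 Implementing a discrete controller

A *ruler* is a countable dense set of *cuts* in $(0,1)$, with distinct negative integers as ranks. It turns a finite set of phases, none of which is a cut, into a pattern: the rank of a gap is the highest rank of a cut inside it. When an episode starts, we restore the original ranks and then raise one cut in each gap to rank $0$.

To carry out an insertion $(q,+,s)$ with $q$ and $s$ public, the controller takes the leftmost cut $c>q$ of rank at least $s$. It chooses a cut $c'$ and a phase $y$ with $c'<y<c$, raises $c'$ to rank $s$, and uses $y$. This step is *clean* if no point of the current pattern lies in $[c',c]$. The insertion $(q,-,s)$ is symmetric.

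**Lemma 2.** *Suppose no phase on a dense-time path is a cut, and each setting either uses a public phase or is a clean step. Then the ruler maps the path to a path of $[\![\mathsf G]\!]_{\mathbb S}$ in which the controller makes the intended insertions.*

*Proof.* Call a cut *leading* if it is strictly highest in its public interval. We maintain that every cut that shares its rank with another is leading. This implies that every cut of public rank is leading. The invariant holds when an episode starts, and survives deleting hidden points and making points public.

Suppose the environment chooses a new phase $y$ in a gap $(p,p')$. The highest cut of this gap lies on one side of $y$, say in $(y,p')$. The highest cut in $(p,y)$ is not leading, so no other cut has its rank $s$. It was not the highest cut of any gap, so $s$ is fresh. Thus the pattern changes by $(p,+,s)$.

In a clean step for $(q,+,s)$, the cut $c$ lies in the first gap $(p,p')$ to the right of $q$ with rank $r\ge s$, and $p<c'<y<c$. All cuts in $(q,c)$ had rank below $s$. Hence $(p,y)$ receives rank $s$ and $(y,p')$ receives rank $r$. The cut $c'$ is now leading, and previously leading cuts remain so. ∎

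**Proposition 1.** *For every $\sigma'$ and $\varepsilon>0$, there is a $\sigma$ with the following property. For every $\tau$, there is a $\tau'$ such that the laws of the infinite location sequence under $(\sigma,\tau)$ and $(\sigma',\tau')$ are $\varepsilon$-close.*

*Proof.* The controller privately draws independent uniform cuts $c_1,c_2,\dots$ and gives $c_i$ rank $-i$. From its view and the ruler it computes the discrete view, and it draws its discrete moves from $\sigma'$ with fresh coins.

It only uses phases that are public or rational. Each of its moves therefore has a *code* from a countable set: the action and, for a setting, an integer part together with an index into the list of public points or a rational. Fix weights $e(h)>0$ on finite sequences $h$ of codes, with $2|\mathcal X|\sum_h e(h)\le\varepsilon$. When its earlier moves have codes $h$ and an insertion uses $c=c_i$, the controller chooses $c'$ and a rational $y$ within $e(h)2^{-i}$ of $c$, with no public point between $c'$ and $c$. Taking the first suitable choices in fixed enumerations makes this a Borel rule.

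Fix the random choices of $\tau$ and of the probabilistic transitions in advance. Each sequence $h$ then determines the dense-time play up to the next turn, independently of the ruler. Only countably many phases arise in this way, so almost surely none is a cut. At the turn following $h$ there are at most $|\mathcal X|$ hidden points. The probability that, for some $h$ and $i$, one of them lies within $e(h)2^{-i}$ of $c_i$ is at most
$$\sum_h\sum_{i\ge1}2|\mathcal X|\,e(h)2^{-i}\le\varepsilon .$$
Outside this event, Lemma 2 applies to the whole play.

If its hypothesis ever fails, continue the discrete play separately, using $\sigma'$, fresh probabilistic transitions and arbitrary moves of the environment. Given the discrete history, the controller's moves and the probabilistic transitions always have their prescribed laws. Define $\tau'$ as the conditional law of the environment's next discrete move. The discrete play then has the law given by $(\sigma',\tau')$, and its locations agree with those of the dense-time play with probability at least $1-\varepsilon$. ∎

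### A.2 Simulating a dense-time controller

**Lemma 3.** *Consider a pattern built from the start of an episode by the operations of Definition 5, without deleting points.*

*(a) If $q$ is public and $\rho(q,p)$ is a public rank, then some public $\tilde p$ satisfies $\rho(p,\tilde p)<\rho(q,p)$.*

*(b) When a hidden point $y$ becomes public, exactly one rank $s$ becomes public. The pattern on the public points changes by an insertion $(a,\pm,s)$, where $a$ is a public neighbour of $y$.*

*Proof.* Call a gap *leading* if it is strictly highest in its public interval. We claim that every gap that shares its rank with another is leading. It follows that each public interval has a leading gap, and that every gap of public rank is leading.

The claim holds initially, and is preserved by insertions of fresh rank and by making points public. Consider an insertion $(q,+,s)$ of the controller. The new gap of rank $s$ is leading, because its public interval lies between $q$ and $y$, where all other gaps have lower rank. Leading gaps stay leading, if we identify the split gap with its right part. In particular, this applies to all old gaps of rank $s$. This proves the claim.

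For (a), assume $q<p$ and take the last gap of rank $\rho(q,p)$ between them. It is leading, so the right end of its public interval serves as $\tilde p$.

For (b), let $a$ be the end of the public interval of $y$ that is not separated from $y$ by the leading gap. The rank $s=\rho(a,y)$ belongs to a gap that is not leading, so it was not public. The other part of the interval keeps the old rank, which is higher than $s$. ∎

**Lemma 4 (cf. [12, 13]).** *For every $m$ and $\eta>0$, there are $N$ and a random sequence $I_1<\dots<I_m$ in $\{1,\dots,N\}$ such that, for any index sets $J,J'$ of equal size, the subsequences $I_J$ and $I_{J'}$ have $\eta$-close laws.*

*Proof.* Consider a finite zero-sum game. The first player picks an increasing sequence $I$. The second picks $J$, $J'$ and a set $E$ of tuples, and receives $\mathbf 1[I_J\in E]-\mathbf 1[I_{J'}\in E]$. Under a mixed strategy of the second player, the payoff is a convex combination of terms $f_{J,J'}(I_J)-f_{J,J'}(I_{J'})$, with each $f_{J,J'}$ valued in $[0,1]$. If $N$ is large enough in terms of $m$ and $\eta$, Ramsey's theorem gives an $m$-element set on whose subsets each $f_{J,J'}$ varies by at most $\eta$. So the value is at most $\eta$, and the minimax theorem supplies the law of $I$. ∎

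Given positive integers $n_1,n_2,\dots$, we *truncate* a play as soon as, for some $i$, its $i$th episode has run for $n_i$ steps without ending.

**Proposition 2.** *For every $\sigma$, $\varepsilon>0$ and $n_1,n_2,\dots$, there is a $\sigma'$ with the following property. For every $\tau'$, there is a $\tau$ such that the laws of the truncated location sequence under $(\sigma,\tau)$ and $(\sigma',\tau')$ are $\varepsilon$-close.*

*Proof.* We construct the strategies for one episode, with $n=n_i$ and a parameter $0<\eta<2^{-n-1}$. Constants in $O(\cdot)$ depend only on $\mathsf G$ and $n$. Episodes of $[\![\mathsf G]\!]_{\mathbb S}$ start in finitely many states, so an episode has $O(1)$ possible discrete histories of at most $n$ steps. Fix the dense-time view up to the start of the episode; it determines the initial phases. Extend $\sigma$ in any Borel way to sequences that are not views.

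**Lengths.** Take $I$ and $N$ from Lemma 4 with $m=3\cdot2^n$. We use numbers $\delta_1>\dots>\delta_N>0$, where $\delta_1$ is at most the shortest initial gap and $\delta_{j+1}\le\eta\delta_j$. Step 3 imposes one further condition on them.

The initial rank has label $0$. Up to $n$ further ranks, arriving one at a time, can be given distinct integer labels in $(0,2^n)$ so that lower ranks have larger labels: give the $j$th a suitable odd multiple of $2^{n-j}$. For a rank $s$ with label $\lambda$, put
$$
\beta^+(s)=\delta_{I_{3\lambda+1}},\qquad \Delta(s)=\delta_{I_{3\lambda+2}},\qquad \beta^-(s)=\delta_{I_{3\lambda+3}},
$$
except that $\beta^+=1$ for the initial rank. The *band* of $s$ is $[\beta^-(s),\beta^+(s)]$. If $s'<s$, then $\beta^+(s')\le\eta\beta^-(s)$.

**Reading a setting.** Suppose $\sigma$ sets a clock to the phase $y$. If $y$ is public, we read it as that point. Otherwise, let $q$ be the nearest public point, breaking ties to the left. If $|y-q|$ lies in the band of a public rank $s$, we read the insertion $(q,\pm,s)$, with the sign of $y-q$. If there is no such rank, the reading *fails*, and the strategies below continue arbitrarily.

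**The strategy $\tau$.** The environment draws $I$, follows $\tau'$, and labels fresh ranks as they are created. It realises an insertion $(q,\pm,s)$ by the phase $q\pm\Delta(s)U_s$, where $U_s$ is a new uniform variable on $[1,2]$. It reads the controller's settings as above. In its pattern, it keeps the points that the scale semantics deletes, with ranks ordered by their labels. By (1), this does not affect the pattern on the other points.

**The strategy $\sigma'$.** The controller draws its own copy of $I$ and labels ranks as they become public. When a hidden point becomes public, it finds $(a,\pm,s)$ of Lemma 3(b) in the output. It gives the point the phase $a\pm\Delta(s)U$, where $U$ is a new uniform variable on $[1,2]$. From these phases and the discrete outputs it assembles a simulated dense-time view. It draws a move from $\sigma$ and plays its reading. This strategy does not depend on $\tau'$.

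**Step 1: the phases follow the pattern.** We claim that, after $j$ insertions with no failed reading, the phases maintained by $\tau$ are ordered as in its pattern, and distinct points satisfy
$$
2^{-j}\beta^-(\rho(p,p'))\le|p-p'|\le2^j\beta^+(\rho(p,p')).\tag{2}
$$
This holds initially. An insertion $(q,\pm,s)$ creates $y=q\pm d$ with $d$ in the band of $s$. Let $p$ be an old point.

- If $\rho(q,p)<s$, then $|q-p|\le d/2$. So $y$ lies on the side $\pm$ of $p$, and $|y-p|$ is within a factor $2$ of $d$.
- If $\rho(q,p)>s$, then $d\le|q-p|/2$. So $y$ lies on the same side of $p$ as $q$, and $|y-p|$ is within a factor $2$ of $|q-p|$.
- If $\rho(q,p)=s$, the move is the controller's. Take $\tilde p$ from Lemma 3(a). It lies on the same side of $q$ as $p$, and $|p-\tilde p|\le d/2$. Since $q$ is a nearest public point to $y$, the point $\tilde p$ is not between $q$ and $y$, and $|y-\tilde p|\ge d$. So $y$ lies on the same side of $p$ as $q$, and $d/2\le|y-p|\le d+|q-p|$.

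Together with (1), this proves the claim. Taking $p=0$ and $p=1$ shows that the insertion is legal exactly when $0<y<1$. Thus $\tau$ makes legal moves and tracks a path of $[\![\mathsf G]\!]_{\mathbb S}$. By Lemma 3(b), the same argument applies to the public phases simulated by $\sigma'$.

**Step 2: the views have almost the same law.** Fix a discrete history $h$ of the episode, and fix $I$. Run the construction of $\tau$ along $h$, drawing the controller's moves from $\sigma$ and discarding the run if a reading differs from $h$. This gives a subprobability measure on dense-time views. We compare it with the measure obtained by running the simulation of $\sigma'$ along $h$, for now with the same $I$ and the same labels.

We maintain a forest on the points in which each tree contains exactly one public point, its root. An insertion $(q,\pm,s)$ of the environment joins $y$ to $q$ by an edge of rank $s$ and signed length $\pm\Delta(s)U_s$. An insertion of the controller creates a new root. The edges have distinct ranks, none of them public. The public phases and the variables $U_s$ on the edges determine all phases.

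Suppose a hidden point $y$ becomes public. Let $q$ be its root, and let $s$ be the highest rank on the path from $q$ to $y$. The ranks on this path are distinct, so $\rho(q,y)=s$. Thus $s$ is the one rank that becomes public in Lemma 3(b), and the neighbour $a$ there satisfies $\rho(q,a)<s$. We remove the edge of rank $s$ and make $y$ a root, which preserves the properties of the forest.

One end of the removed edge is at $\rho$-distance less than $s$ from $a$, and the other is at $\rho$-distance less than $s$ from $y$. Sets of the form $\{p:\rho(p,p_0)<s\}$ are intervals, so these ends are in the same order as $a$ and $y$. Summing along the path gives
$$
y=a\pm\Delta(s)(U_s+\zeta),\tag{3}
$$
with the sign used by the simulation. Here $\zeta$ depends only on the earlier public phases and the other edge variables. Whenever the public phases satisfy (2), we have $|\zeta|\le(2^n+2n)\eta$.

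Now modify the construction by replacing $U_s+\zeta$ in (3) with a new uniform variable on $[1,2]$, moving the tree of $y$ along with it. In the modified construction, the view is exactly that of the simulation. Given the view, the remaining edge variables are independent and uniform. Conditional on the view and the other edge variables, $U_s+\zeta$ is uniform on $[1+\zeta,2+\zeta]$. So each replacement changes the joint law of the view and the remaining edge variables by $O(\eta)$. There are at most $n$ replacements, and the two measures on views therefore differ by $O(\eta)$.

Finally, average over $I$. The simulation uses only the three entries of $I$ belonging to each public rank. The labellings of $\tau$ and $\sigma'$ select subsequences of $I$ of equal length, whose entries play the same roles in the same order. By Lemma 4, changing to the labels of $\sigma'$ costs a further $O(\eta)$.

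**Step 3: readings rarely fail.** Let $w$ be a discrete view of the episode that ends in a turn and has $r$ public ranks besides the initial one. Run the simulation along $w$, using given lengths $\Delta_1>\dots>\Delta_r$ for these ranks. Require each earlier move of $\sigma$ to agree with $w$ only in its action, its integer part, and the public point it reuses, if any. Let
$$F_w(\Delta_1,\dots,\Delta_r;\delta)$$
be the probability that these requirements are met and that $\sigma$ next sets a clock to a phase whose distance from the nearest public point lies in $(0,\delta]$. This function does not involve the bands. It is monotone in $\delta$ and tends to $0$ with $\delta$.

Choose the numbers $\delta_j$ in succession. Let each be the largest power of $1/2$ that meets the earlier conditions and satisfies
$$F_w(\Delta_1,\dots,\Delta_r;\delta_j)\le\eta$$
for all $w$ and all $\Delta_1>\dots>\Delta_r$ in $\{\delta_1,\dots,\delta_{j-1}\}$. These are finitely many conditions, and the choice is a Borel function of the view before the episode.

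A reading by $\sigma'$ at $w$ fails only if the distance lies below the lowest public band or between two consecutive public bands. The first event has probability at most $\eta$, by the choice of the $\delta_j$. For consecutive public ranks $s>s'$, the second has probability at most
$$
\mathbb E\,F_w(\Delta_1,\dots,\Delta_r;\beta^-(s))-\mathbb E\,F_w(\Delta_1,\dots,\Delta_r;\beta^+(s')).
$$
Both terms apply the same $[0,1]$-valued function to a subsequence of $I$ of length $r+1$, with the threshold in the same position. By Lemma 4, the difference is at most $\eta$. Summing over histories and ranks, a reading by $\sigma'$ fails during the episode with probability $O(\eta)$.

**Step 4: conclusion.** In both plays, the joint law of the episode's discrete history $h$ and its dense-time view, on the event that no reading fails, is obtained by multiplying the corresponding measure in Step 2 by the probabilities of the moves of $\tau'$ and the transitions along $h$. These factors are the same in both plays. Sum over the histories that end the episode or reach $n$ steps. By Steps 2 and 3, the two plays can be coupled so that, except with probability $O(\eta)$, no reading fails and they have the same discrete history and dense-time view.

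At a synchronisation, these data determine the dense-time state and the construction for the next episode. Choose $\eta$ for the $i$th episode so that its error is at most $\varepsilon2^{-i}$, and couple the episodes in succession. ∎

### A.3 The two theorems

*Proof of Theorem 1.* Let $v_{\mathbb R}$ and $v_{\mathbb S}$ be the two minimum probabilities. Proposition 1 gives $v_{\mathbb R}\le v_{\mathbb S}$.

For the converse, apply Proposition 2 with every $n_i$ equal to $n$. The first $n$ steps are never truncated, so every $\sigma$ satisfies
$$\sup_\tau\mathit{Pr}^{\sigma,\tau}(\mathtt F\,T)\ \ge\ \mathit{Pr}^{\min}_{[\![\mathsf G]\!]_{\mathbb S}}(\mathtt F^{\le n}T)-\varepsilon .$$
Letting $\varepsilon\to0$ and $n\to\infty$, Lemma 1 gives $v_{\mathbb R}\ge v_{\mathbb S}$. ∎

*Proof of Theorem 2.* By Proposition 1, the dense-time value of $W$ is at least its value in the scale semantics.

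Since $\mathsf G$ is synchronising, we can choose $n_i$ so that, under any dense-time strategies, the $i$th episode is truncated with probability at most $\varepsilon2^{-i}$. In Proposition 2, the laws of the full location sequences are then $2\varepsilon$-close. So for every $\sigma$ there is a $\sigma'$ whose guarantee for $W$ is at most $2\varepsilon$ smaller. ∎

## B Proof of Theorem 3 for Local Games

Add an unused clock that is never displayed. This does not change the dense-time value, and makes the whole play a single episode. The new clock has phase $0$, and we otherwise ignore it.

**The knowledge game.** This is a non-probabilistic game of perfect information between the controller and an opponent. A position is a set $Z$ of dense-time states that are possible at the current turn. A round proceeds as follows.

1. The controller picks an action. For a setting action, it also picks an integer part and either a phase $y$ or a non-empty open interval $J\subseteq(0,1)$.
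2. If it picked $J$, the opponent picks $\alpha<y<\alpha'$ in $J$. The interval $[\alpha,\alpha']$ is *reserved*: every state in which a finite clock has its phase in this interval is removed from $Z$.
3. The move is applied to the remaining states. The controller loses if some continuation reaches $T$ no later than the next turn.
4. The opponent picks a possible next output, and $Z$ becomes the set of states in which these continuations produce it. If there is no such output, the controller wins.

The game starts by applying the test in 3 and the choice in 4 to the initial state. The controller wins every infinite play.

**Lemma 5.** *If $\mathsf G$ is $K$-local, the knowledge game can be solved. If the controller wins it, it has a Borel winning strategy.*

*Proof.* An increasing bijection $\varphi$ of $[0,1)$ acts on a state by changing the fractional parts of $t$ and of each finite $t-v(x)$, keeping their integer parts. This action maps paths to paths and preserves the rules of the knowledge game. So does shifting time by an integer.

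Call the phases in the outputs and moves of the latest $2K$ rounds, including the ends of reserved intervals, the *parameters*. We claim that a reachable position $Z$ is invariant under every $\varphi$ that fixes the parameters.

A state of $Z$ ends a path that is consistent with the play. By locality, the last $K$ states of this path include a turn at which the phases of the time and of all finite clocks are parameters. If the path is shorter, use its initial state instead. Apply $\varphi$ to the path from that state on. This changes neither that state nor any later output, setting or reserved interval. The new path is therefore consistent with the play too, which proves the claim.

It follows that $Z$ is a union of classes, each given by a location, integer parts, and the order of the phases relative to the parameters. Up to the symmetries above, there are thus finitely many positions with their parameters.

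A choice of $y$ matters only through its position among the parameters. The controller loses nothing by shrinking $J$ to lie between consecutive parameters, after which all the opponent's choices in $J$ are equivalent. Successors can be computed by enumerating the order types of paths of at most $K$ steps and then dropping the oldest parameters. We obtain a finite safety game. A winning strategy in it gives a Borel strategy, taking midpoints whenever a phase inside a gap is required. ∎

**Lemma 6.** *If $\mathsf G$ is $K$-local, the controller wins the knowledge game if and only if $\mathit{Pr}^{\min}(\mathtt F\,T)=0$.*

*Proof.* Suppose the controller wins. A dense-time controller follows the strategy of Lemma 5 and makes the reservations itself. At turn $i$, it chooses $[\alpha,\alpha']$ uniformly among at least $|\mathcal X|2^i/\varepsilon$ disjoint closed subintervals of $J$, with $y$ the midpoint. The true state is removed from $Z$ with probability at most $\varepsilon2^{-i}$. If it is never removed, $T$ is never reached. Hence the value is zero.

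Conversely, suppose the value is zero. By Theorem 1 and Lemma 1, some strategy $\sigma'$ in $[\![\mathsf G]\!]_{\mathbb S}$ allows no path to $T$, and we may take it to be deterministic. In the knowledge game, the controller follows $\sigma'$ using a ruler whose cuts are placed only as needed.

Call the public phases and the ends of all reserved intervals *marks*. The controller keeps one ranked cut in each public interval, which gives a pattern on the public points. A cut has no exact position yet, but is assigned to an interval between consecutive marks. Initially there is one cut, of rank $0$. The assignment is updated as follows.

- When an output makes a new phase public, it splits a public interval. If it also splits the interval assigned to the cut, either part is kept. The public interval left without a cut receives a new one, of lower rank than all earlier cuts.
- When $\sigma'$ asks for $(q,+,s)$, the controller takes the first cut $c$ to the right of $q$ with rank at least $s$, and offers its interval as $J$. Given $\alpha<y<\alpha'$, it assigns $c$ to $(y,\alpha')$ and a new cut $c'$ of rank $s$ to $(\alpha,y)$. The other sign is symmetric.

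All other moves of $\sigma'$ are played directly.

Suppose this strategy loses. Then some finite dense-time path to $T$ is consistent with the play. In particular, no clock has its phase in a reserved interval at the moment of that reservation.

Fix a position for each cut inside its final assigned interval, avoiding the phases of the path. Cuts created by outputs keep their ranks. Give the initial cut and the cuts created by settings distinct original ranks below all of these, and regard each as raised when it was created. Complete the ruler with a dense set of cuts of still lower ranks, again avoiding the phases of the path.

Assigned intervals only shrink. So, at every stage, the highest cut in each public interval is the one that the controller kept there. The ruler therefore yields exactly the public patterns that were given to $\sigma'$. Each insertion is clean, because $c'$ and $c$ both lie in the interval reserved for it. By Lemma 2, we obtain a path of $[\![\mathsf G]\!]_{\mathbb S}$ that follows $\sigma'$ and reaches $T$, a contradiction. ∎

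Lemmas 5 and 6 complete the proof of Theorem 3. ∎
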